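# Optimal rates of stochastic root finding without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A root of a regression function $M:[-1,1]^d\to\mathbf R^d$, $d\ge2$, is sought from $n$ noisy measurements. We assume only Hölder smoothness of order $p$ and a sign condition on the faces of the cube. Accuracy is measured by the mean value of $|M|$ at the estimate. The minimax accuracy is shown to have the exact order $(\log n/n)^{p/(2p+d-1)}$ for sequential designs and $n^{-p/(2p+d)}$ for designs fixed in advance. The upper bounds hold for noise of bounded variance, and the lower bounds hold already for Gaussian noise. The sequential algorithm needs only an upper bound for $p$. For $p>1$ a modification keeps the optimal order and is asymptotically normal at the rate $n^{-1/2}$, provided that the roots are interior and nonsingular and the errors are independent and identically distributed.

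*Key words:* stochastic approximation, regression function, perturbation on the input, minimax rate, degree of a map, Brouwer fixed point.

## 1 Introduction

Robbins and Monro [1] solved the regression equation $M(x)=0$ by the recursion
$$x_{n+1}=x_n-a_nY_n,$$
where $Y_n$ is a measurement of $M(x_n)$. Its convergence rests on the condition $\langle M(x),x-\theta\rangle>0$ for all $x$ other than the root $\theta$, or on another Lyapunov function [2].

Granitchine and Portnov [3] measured a function of smoothness $p$ at randomly perturbed inputs and weighted the results by polynomial kernels $K_0$, $K_1$. In the search for a minimum this device gives the optimal rate, as Polyak and Tsybakov had shown [4]. In the search for a root, [3] obtains the variance $\sigma^2K_0(0)/M'(\theta)^2$. Since $K_0(0)\ge1$, smoothness brings no gain under the classical condition.

For a scalar equation a global condition is not essential, because bisection applies [5], [6]. For systems, the usual assumptions are a nonsingular Jacobian [7] or monotonicity (see [8] for recent results). We ask how accurately a system can be solved when it is only known to be smooth and to have a root for topological reasons. For minimization under smoothness alone, see [9].

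Let $d\ge2$, $\Theta=[-1,1]^d$ and $p=l+\alpha$, where $l\ge0$ is an integer and $0<\alpha\le1$. The class $\mathcal M(p,L)$ consists of the functions $M:\Theta\to\mathbf R^d$ such that

- the partial derivatives of orders $0,\dots,l$ are bounded by $L$;
- those of order $l$ satisfy Hölder's condition with exponent $\alpha$ and constant $L$;
- on the faces of the cube
$$x^{(i)}M^{(i)}(x)\ge0\quad\text{whenever }|x^{(i)}|=1,\qquad i=1,\dots,d.\tag{1}$$

Upper indices denote coordinates. By the Poincaré–Miranda theorem a root exists. It need not be unique.

A *sequential procedure* chooses inputs $x_1,\dots,x_n\in\Theta$ and an estimate $\hat x_n\in\Theta$, using the preceding measurements and its own randomization. Given the past, $Y_i$ has a distribution that depends only on $x_i$, and
$$E\{Y_i\mid x_i\}=M(x_i),\qquad E\{|Y_i-M(x_i)|^2\mid x_i\}\le\sigma^2.\tag{2}$$
The design is *fixed in advance* if the inputs do not depend on the measurements. The numbers $L,\sigma>0$ are known. Only measurements are counted, and computing time is not.

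We prove that
$$\inf\ \sup_{M\in\mathcal M(p,L)}E|M(\hat x_n)|\ \asymp\ \begin{cases}\psi_n=(\log n/n)^{p/(2p+d-1)}&\text{for sequential procedures,}\\[2pt] n^{-p/(2p+d)}&\text{for designs fixed in advance.}\end{cases}\tag{3}$$
This holds both for Gaussian noise and for the worst noise satisfying (2). The number $\psi_n$ is Stone's rate [10] for estimating a whole function of $d-1$ variables in the uniform norm. Thus sequential design saves exactly one dimension. The logarithm is unavoidable in the first line of (3). It is absent from the second, although uniform estimation on $\Theta$ would produce it.

The closest earlier results concern exact measurements. Finding a Brouwer fixed point on a grid of side $N$ takes of order $N^{d-1}$ evaluations. This was proved for deterministic algorithms in [11] ($d=2$) and [12], and for randomized algorithms by Chen and Teng [13]. For noisy Boolean inputs, some problems require an extra logarithm and others do not [14], [15]. Our main step is to show that root finding requires it. We do not use the lower bounds of [11]–[15].

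Section 2 describes the kernel. Section 3 obtains the sequential upper bound by combining known tools, and Section 4 proves the lower bound. Section 5 treats designs fixed in advance. The last section gives an asymptotically normal version of the sequential algorithm.

## 2 Reproducing kernel

Fix a number $\bar p\ge p$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,p,\bar p,L,\sigma$, and $n$ is sufficiently large.

Let $Q\subset\Theta$ be an axis-parallel box of dimension $d$ or $d-1$ with sides between $h$ and $2h$. Let $\pi_a$ be the products of Legendre polynomials of total degree at most $\bar p$, orthonormal for the uniform distribution on $Q$. Put
$$K_Q(x,u)=\sum_a\pi_a(x)\pi_a(u).$$
On an interval, this kernel and its derivative in $x$, taken at the centre, are the kernels $K_0$ and $K_1$ of [3].

Let $Y$ be measured at a point $\zeta$ that is uniform on $Q$, and put $M_Q(x)=E\{K_Q(x,\zeta)Y\}$. The kernel reproduces the Taylor polynomial of $M$, and $|\pi_a|\le C$, $|\nabla\pi_a|\le C/h$ on $Q$. Therefore
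$$\sup_Q|M_Q-M|\le C_0h^p.\tag{4}$$
Let $\hat M_Q(x)$ be the mean of $m$ independent copies of $K_Q(x,\zeta)Y$. Each of its coefficients has variance at most $C/m$, so
$$E\sup_Q|\hat M_Q-M|\le C(h^p+m^{-1/2}).\tag{5}$$
In the same way, if $p>1$ and $Q$ has dimension $d$,
$$E\sup_Q\|\nabla\hat M_Q-\nabla M\|\le Ch^{-1}(h^p+m^{-1/2}).\tag{6}$$

The next lemma is an application of Lepski's rule [16].

**Lemma 1.** *Let $A\subset\Theta$ be an axis-parallel cube of dimension $d-1$ and side $b$, and let $\sqrt n\le m\le n$. From $m$ measurements, without using $p$, one can construct $\tilde M$ such that with probability at least $1-n^{-2}$*
$$\sup_A|\tilde M-M|\le C\max\Big\{\Big(\frac{b^{d-1}\log n}{m}\Big)^{\frac p{2p+d-1}},\ \Big(\frac{\log n}m\Big)^{\frac12}\Big\}.$$

*Proof.* Take the inputs independent and uniform on $A$. For $h=b2^{-i}$, $0\le i\le\lceil\log_2n\rceil$, divide $A$ into cubes $Q$ of side $h$. A coefficient of $M_Q$ is the mean value of $(b/h)^{d-1}\mathbf 1_Q(\zeta)\pi_a(\zeta)Y$. This variable has second moment at most $C(b/h)^{d-1}$.

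Split the sample into $\lceil C\log n\rceil$ equal groups and take the coordinatewise median of the group means. The total number of coefficients is polynomial in $n$. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-n^{-2}$ the resulting piecewise polynomials $\tilde M_h$ satisfy, on every $Q$,
$$|\tilde M_h-M_Q|\le\rho_h=C_1\big((b/h)^{d-1}\log n/m\big)^{1/2}.$$
Here $C_1$ does not depend on $p$.

Let $\tilde M=\tilde M_h$ for the largest $h$ such that $\sup|\tilde M_h-\tilde M_{h'}|\le4\rho_{h'}$ for all $h'\le h$. Let $h_*$ be the largest $h$ with $C_0h^p\le\rho_h$; the smallest $h$ has this property. By (4), $\tilde M_h$ has error at most $2\rho_h$ for $h\le h_*$. So $h_*$ passes the test, and $\tilde M$ has error at most $6\rho_{h_*}$. Either $h_*=b$ or $C_0(2h_*)^p>\rho_{2h_*}$, and both cases give the bound. ∎

## 3 Convergence of the sequential algorithm

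We use the standard properties of the degree [17]. A continuous map into $\mathbf R^d$ without zeros on the boundary of a cube has an integer degree. The degree is invariant under homotopies without boundary zeros and is additive under subdivision. If it is nonzero, every continuous extension to the cube has a zero. Bisection guided by the degree is a classical numerical method [18].

**Theorem 1.** *Let $d\ge2$ and let (2) hold. There is a sequential procedure, depending only on $n,d,\bar p,L,\sigma$, such that for every $p\in(0,\bar p]$ and all large $n$*
$$\sup_{M\in\mathcal M(p,L)}E|M(\hat x_n)|\le C\psi_n.\tag{7}$$

*Proof.* Put $\Theta_0=\Theta$. For $j=0,\dots,J=\lceil\log^2n\rceil$ do the following.

1. Divide $\Theta_j$ into $2^d$ equal cubes. The union $A_j$ of their boundaries consists of $3d$ sections of side $2^{1-j}$.
2. Apply Lemma 1 to each section with $m=\lfloor n/(6d(j+1)^2)\rfloor$.
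3. Choose a continuous map $G_j$ on $A_j$ whose greatest uniform distance from these $3d$ estimates is within $1/n$ of the infimum.
4. If $G_j$ has no zeros and has nonzero degree on one of the small cubes, take that cube as $\Theta_{j+1}$. Otherwise take any of them.

The estimate is a point that minimizes $|G_j(x)|$ over all $j$ and $x\in A_j$. At most $n$ measurements are used.

The sequence $2^{-j(d-1)}(j+1)^2$ is bounded, and $(\log^5n/n)^{1/2}=o(\psi_n)$. The function $M$ itself is a candidate in step 3. Hence, with probability at least $1-1/n$,
$$\sup_{A_j}|G_j-M|\le\delta=C\psi_n\quad\text{for all }j.$$

Suppose that this event occurs and that $|M|>\delta$ on every $A_j$. Then $G_j$ and $M$ have the same degree on each small cube. By (1), the homotopy $(1-t)M(x)+tx$ has no zeros on $\partial\Theta$, so $M$ has degree $1$ on $\Theta_0$. By induction $\Theta_J$ contains a root. This gives $|M|\le C2^{-J\min(p,1)}<\delta$ on $A_J$, a contradiction.

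So $|M|\le\delta$ at some point of some $A_j$, and therefore $|M(\hat x_n)|\le3\delta$. The exceptional event contributes at most $L/n$ to the risk. ∎

## 4 Lower bound for sequential procedures

**Theorem 2.** *Let $d\ge2$, $p>0$ and $Y_i=M(x_i)+\sigma\xi_i$, where the $\xi_i$ are independent standard normal vectors. Then for all large $n$ and every sequential procedure*
$$\sup_{M\in\mathcal M(p,L)}\mathbf P\{|M(\hat x_n)|\ge c\psi_n\}\ge\tfrac12.$$

We encode an integer flow in $M$, so that roots occur only where the flow ends. The flow runs through wide bundles of links, of which about half are occupied. Adding one link in each bundle along a path moves the root. To notice this change, a procedure has to count the links of a bundle exactly, and this costs a logarithm. The comparison of randomly related instances follows Aaronson's adversary method [19]. The cost of exact counting under noise is the phenomenon studied in [14], [15].

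### 4.1 The network

Let $D$ be a large even integer, and put
$$w=D^4,\qquad N=D^5,\qquad r=2+5(d-2),\qquad\text{so that}\quad D^{r-1}w=N^{d-1}.$$
The set of *vertices* is $V=\{0,\dots,D-1\}^r$. An *arc* is an ordered pair of neighbouring vertices. Each arc consists of $w$ parallel *links* with numbers $1,\dots,w$. One more link, with number $1$, enters the vertex $0$ from outside.

A *configuration* $\omega$ with *sink* $s\in V$ consists of

- a set of *occupied* links, which contains the outer link;
- at every vertex, a bijection from the occupied entering links onto the occupied leaving links. At the vertex $s$, a symbol $*$ is added to the leaving links.

If $\nu\mapsto\nu^+$, we call this a *pair*, with predecessor $\nu$ and successor $\nu^+$. The predecessor of $*$ is the *loose link*. The *load* of an arc is the number of its occupied links. Let $\Delta(\omega,\omega')$ be the set of links whose occupancy, predecessor or successor differs between $\omega$ and $\omega'$.

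**Lemma 2.** *Let $\varepsilon=c_0N^{-p}$ with a small constant $c_0$. There are sets $\Gamma_\nu\subset\Theta$, one for each link, and functions $M_\omega\in\mathcal M(p,L)$ such that*

1. *each point lies in at most $C$ of the sets $\Gamma_\nu$;*
2. *$|M_\omega|\le\varepsilon$ everywhere, and $|M_\omega|\ge\varepsilon/2$ outside $\Gamma_\lambda$, where $\lambda$ is the loose link of $\omega$;*
3. *$M_\omega=M_{\omega'}$ outside the union of the sets $\Gamma_\nu$, $\nu\in\Delta(\omega,\omega')$.*

*Proof.* We first draw the network in the lattice $\mathbf Z^d$. Read the last $5(d-2)$ coordinates of a vertex $y$ as the base $D$ digits of a point $z\in\{0,\dots,N-1\}^{d-2}$. Assign to $y$ the square of nodes
$$\{(y^{(1)}w+i,\ y^{(2)}w+j,\ z):\ 1\le i,j\le w\}.$$
These squares are disjoint. We refer to their nodes by $(i,j)$.

A link with number $i$ is drawn as a lattice path between the nodes $(i,i)$ of its two squares.

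- If the squares differ along the first or second axis, the path is straight.
- Otherwise they differ by a shift of length $D^q\le w$ along another axis. The path then makes a step $e_1$ and a step of this shift alternately, $D^q$ times each, and finishes with $D^q$ steps $-e_1$.

The outer link enters the node $(1,1)$ of the vertex $0$ by one step $e_1$. A pair of links with numbers $i,j$ is drawn in their common square as $(i,i)\to(j,i)\to(j,j)$.

The *track* of a link consists of its path and of the rows and columns of its squares through the end nodes of the path. Tracks do not depend on $\omega$. Each node lies in a bounded number of tracks. For rows, columns and straight paths this is clear. For a staircase with a given shift, the second coordinate of the node determines $y^{(2)}$ and $i$. The first coordinate leaves boundedly many choices for $y^{(1)}$ and for the number of steps made, and these determine $z$.

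Add up the paths of all occupied links and all pairs of links. The result is an integer flow, bounded by $C$ on every lattice edge. One unit enters from outside. The flow is conserved at every node of the network except the end of the loose link.

Next we turn the flow into a map. Replace the nodes by unit cubes, so that edges become common faces. Place them so that the node $(1,1)$ of the vertex $0$ is $[2,3]\times[0,1]^{d-1}$. The network then lies in $\{x^{(1)}\ge2\}$, and the flow enters it from the box $B_0=[-2,2]^d$.

For each direction of a face and each possible value of the flow, fix a continuous map of the face into the unit sphere $S^{d-1}$. It equals $e_1$ on the boundary of the face, its degree is this value, and it is constant if the value is zero. Choose orientations so that the degree on the boundary of a cube equals its net inflow.

By Hopf's theorem [17], a map of degree zero from the boundary of a cube to $S^{d-1}$ extends to a continuous map of the cube into $S^{d-1}$. Fix one extension for each of the finitely many boundary maps, taking the constant $e_1$ when all flows vanish. In the cube where the flow ends, fix in the same way an extension into the unit ball. This defines a map $F$ on $\{x^{(1)}\ge2\}$.

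On $\{x^{(1)}<2\}$, outside the interior of $B_0$, let $F$ be the unit vector in the direction of
$$\Big(u,\ \frac{(1-u)\,x'}{\max(1,|x'|)}\Big),\qquad u=\max(-1,\min(1,x^{(1)})),\quad x'=(x^{(2)},\dots,x^{(d)}).\tag{8}$$
Outside the interior of $B_0$, the vector (8) has length at least $2^{-1/2}$. It equals $e_1$ for $x^{(1)}\ge1$. Its $i$-th coordinate is zero or has the sign of $x^{(i)}$, so its degree on $\partial B_0$ is $1$. The face through which the flow leaves $B_0$ changes this degree to $0$. Hence $F$ extends to $B_0$ with values in the sphere.

The map $F$ has a modulus of continuity independent of $D$ and $\omega$, and $|F|=1$ outside one cube. Convolve it with a fixed smooth probability density of such small support that it changes by at most $1/2$. The derivatives of the result $\bar F$ are bounded independently of $D$ and $\omega$.

Put $M_\omega(x)=\varepsilon\bar F(3Nx)$. The smoothness bounds hold for small $c_0$. Condition (1) holds because near $\partial\Theta$ only (8) is used. Let $\Gamma_\nu$ be the unit neighbourhood of the cubes of the track of $\nu$, scaled by $1/(3N)$. The flows of $\omega$ and $\omega'$ differ only along the tracks of links in $\Delta(\omega,\omega')$. All three assertions follow. ∎

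### 4.2 A random configuration and a move of the sink

Let $\gamma(s,s')$ be the shortest path from $s$ to $s'$ that corrects the coordinates in their natural order. We identify a walk with the vector that counts its arcs. The *basic cycles* $Z$ are the oriented unit squares and the pairs of opposite arcs.

Define a distribution $\Pi$ on configurations. Take the sink $s$ uniform on $V$, and take independent $U_Z$ uniform on $\{1,\dots,D^3\}$. Put
$$k=w/2+\gamma(0,s)+\sum_ZU_ZZ.\tag{9}$$
These loads satisfy the balance required at each vertex, and for large $D$ they lie in $[w/2,2w/3]$. Take $\omega$ uniform among the configurations with sink $s$ and loads $k$.

Now take $s'$ uniform on $V$ and independent of $\omega$. If $s'=s$, put $\omega'=\omega$. Otherwise let $s=y_0,\dots,y_j=s'$ be the vertices of $\gamma=\gamma(s,s')$, and form $\omega'$ by the following independent choices.

1. In the $i$-th arc of $\gamma$ occupy a uniformly chosen free link $\lambda_i$. Put $\lambda_{j+1}=*$.
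2. At $y_0$ replace $*$ by $\lambda_1$.
3. At each $y_i$, $1\le i\le j$, choose uniformly among these options: add the pair $\lambda_i\mapsto\lambda_{i+1}$; or *split* one existing pair $g\mapsto g^+$ into $g\mapsto\lambda_{i+1}$ and $\lambda_i\mapsto g^+$. Each existing pair counts as one option.

The configuration $\omega$ is recovered from $(\omega',s,\lambda_1,\dots,\lambda_j)$ by undoing these steps.

**Lemma 3.** *The law of $(\omega',s,\lambda_1,\dots,\lambda_j)$ is within $C/D$ in total variation of the following* backward law. *The configuration $\omega'$ has law $\Pi$. The vertex $s$ is uniform and independent of it. Given both, the $\lambda_i$ are independent and uniform among the links of the corresponding arcs that are occupied in $\omega'$.*

*Proof.* Fix $s\ne s'$ and $k$. The number of possible choices in steps 1 and 3 depends only on these data. The move is a bijection from configurations together with choices onto the tuples $(\omega',\lambda_1,\dots,\lambda_j)$ in which $\omega'$ has sink $s'$ and loads $k+\gamma$, and $\lambda_i$ is an occupied link of the $i$-th arc. So this tuple is uniform, and it remains to compare the loads.

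The walk $\gamma(0,s)+\gamma(s,s')$ has $O(D)$ steps. It is turned into $\gamma(0,s')$ by $O(D^2)$ interchanges of consecutive steps in different coordinates and cancellations of opposite steps. Each operation adds a bounded integer combination of basic cycles. Thus
$$k+\gamma=w/2+\gamma(0,s')+\sum_Z(U_Z+n_Z)Z,\qquad\sum_Z|n_Z|\le CD^2,$$
where the integers $n_Z$ depend only on $s,s'$. This shift changes the law of $(U_Z)$ by at most $\sum|n_Z|/D^3\le C/D$ in total variation. ∎

### 4.3 Proof of Theorem 2

Write $\mathbf P_\omega$ for the law of the experiment with regression function $M_\omega$. Let $\lambda$ and $\lambda'$ be the loose links of $\omega$ and $\omega'$, and let $\Delta=\Delta(\omega,\omega')$.

Give each input the weight $\varepsilon^2$. Treat $\hat x_n$ as an input with index $n+1$ and weight $1$. The *exposure* $t_\nu$ of a link at time $i$ is the total weight of those of the first $i$ inputs that lie in $\Gamma_\nu$. For a path $\gamma$, let $t_\gamma$ be the sum of $t_\nu$ over the links incident to its vertices.

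Fix a small $\eta>0$. The constants below do not depend on $\eta$, and $o(1)$ refers to $D\to\infty$. Assume that
$$n\varepsilon^2+1\le\eta^2N^{d-1}\log D,\tag{10}$$
and put $\beta=\eta w\log D$. Call a link *hot* when $t_\nu>D^{-1/2}$.

By Lemma 2 we always have $\sum_\nu t_\nu\le C\eta^2D^{r-1}w\log D$. A given vertex lies on $\gamma(u,u')$ for at most a fraction $rD^{1-r}$ of the pairs $(u,u')\in V^2$. Hence, for every outcome of the experiment,
$$\#\{\text{hot links}\}=o(D^rw),\qquad D^{-2r}\sum_{u,u'}t_{\gamma(u,u')}\le C\eta\beta.\tag{11}$$

Let $T$ be the first time at which
$$\lambda\text{ is hot}\qquad\text{or}\qquad D^{-r}\sum_ut_{\gamma(s,u)}>\beta/4,$$
with $T=\infty$ if this does not happen by time $n+1$. If $|M_\omega(\hat x_n)|<\varepsilon/2$, then $\hat x_n\in\Gamma_\lambda$ and $T<\infty$. We shall prove that
$$E_\Pi\,\mathbf P_\omega\{T<\infty\}\le C\eta+o(1).\tag{12}$$

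*Step 1: choice of a target.* The *target* of the move is the vertex $s'$ together with the option chosen there. It is *regular* if $s'\ne s$ and a pair $g\mapsto g^+$ is split at $s'$. In that case $\lambda'=g$. For a regular target, let $\tau$ be the first time at which $t_\gamma>\beta$ or one of $g,g^+$ is hot. Put
$$A=\{T<\infty,\ T\le\tau\}.$$

Fix $\omega$ and an outcome with $T<\infty$, and draw the target. It is irregular with probability $o(1)$. Each of $g,g^+$ equals a given link with probability at most $2D^{-r}/w$. By (11), they become hot with probability $o(1)$. By Markov's inequality at time $T-1$, the probability that $t_\gamma>\beta$ before $T$ is at most $1/4$. Thus, for large $D$,
$$\mathbf P_\omega\{T<\infty\}\le2E_{\rm target}\big[\mathbf 1_{\rm regular}\,\mathbf P_\omega(A)\big].\tag{13}$$

*Step 2: the averaged likelihood ratio is close to one.* Fix $\omega$ and a regular target. Let $E'$ denote averaging over the remaining choices of the move. Under $E'$, a link other than $\lambda,g,g^+$ belongs to $\Delta$ with probability at most $C/w$. It can do so only if it is incident to a vertex of $\gamma$.

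Put $S=\min(T,\tau,n+1)$ and $\delta_i=(M_{\omega'}-M_\omega)(x_i)/\sigma$, so that $|\delta_i|\le C\varepsilon\le1$. The event $\{i<S\}$ is known before $Y_i$ is observed. Form successively the product of the likelihood ratios
$$\exp\big(\langle\delta_i,\ Y_i-M_\omega(x_i)\rangle/\sigma-|\delta_i|^2/2\big),\qquad i<S,$$
and *freeze* it as soon as it exceeds $H=D^{1/8}$. Denote the final value by $\Lambda$.

Under $\mathbf P_\omega$ this process is a martingale with mean $1$, and so is its $E'$-average. By Minkowski's inequality, the conditional $L_2$ norm of the $i$-th increment of the average is at most
$$H\,E'\big(e^{|\delta_i|^2}-1\big)^{1/2}\le2H\,E'|\delta_i|.$$
By Lemma 2,
$$(E'|\delta_i|)^2\le C\varepsilon^2\sum_\nu\mathbf 1\{x_i\in\Gamma_\nu\}\,\big(E'\mathbf 1\{\nu\in\Delta\}\big)^2.$$
Before time $S$ the links $\lambda,g,g^+$ are not hot, and $t_\gamma\le\beta$. Summing over $i<S$ gives
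$$\operatorname{Var}_\omega(E'\Lambda)\le CH^2\big(D^{-1/2}+\beta/w^2\big)=o(1).$$

Hence $\mathbf P_\omega(A)\le E'E_\omega[\Lambda\mathbf 1_A]+o(1)$. The event $A$ is determined by the randomization and the measurements with indices below $S$. Change the measure at $S$ if the product is not frozen, and at the time of freezing otherwise. We obtain
$$\mathbf P_\omega(A)\le E'\big[\mathbf P_{\omega'}\{T<\infty\}+\mathbf P_{\omega'}\{\text{freezing}\}\big]+o(1),\tag{14}$$
uniformly in $\omega$ and the target. Here $T$ is still defined by the old sink $s$ and the old loose link $\lambda$.

Let $\tau'$ be the first time at which $t_\gamma>\beta$ or $\lambda'$ is hot. Then $\tau'\ge S$. Put $I=\sum_{i<\tau',\,i\le n}|\delta_i|^2$. Under $\mathbf P_{\omega'}$ the logarithm of the product is $\sum(\langle\delta_i,\xi_i\rangle+|\delta_i|^2/2)$. The inequalities of Markov and Kolmogorov give
$$\mathbf P_{\omega'}\{\text{freezing}\}\le\min\Big\{1,\ \frac{E_{\omega'}I}{\log H}+\frac{4E_{\omega'}I}{\log^2H}\Big\}.\tag{15}$$

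*Step 3: averaging backwards.* We must average $\mathbf P_{\omega'}\{T<\infty\}$ and the right side of (15) over $\omega$ and the whole move. Both are functions of $(\omega',s,\lambda_1,\dots,\lambda_j)$ with values in $[0,1]$. By Lemma 3 we may use the backward law, at a cost $o(1)$. Under this law, given $\omega'$, the outcome of the experiment is independent of $s$ and the $\lambda_i$. The case $s=s'$ has probability $o(1)$ and is ignored.

The link $\lambda$ is the predecessor of $\lambda_1$ in $\omega'$. It equals a given link with probability at most $2D^{-r}/w$, so it becomes hot with probability $o(1)$. Since $s$ is uniform, (11) and Markov's inequality bound the probability of the second condition defining $T$ by $C\eta$. Thus the average of $\mathbf P_{\omega'}\{T<\infty\}$ is at most $C\eta+o(1)$.

Next fix $\omega'$, $s$ and the outcome. These determine $\tau'$. A link $\nu\ne\lambda'$ belongs to $\Delta$ only if it, its predecessor or its successor in $\omega'$ is one of $\lambda_1,\dots,\lambda_j$. This has probability at most $6/w$, and it requires $\nu$ to be incident to a vertex of $\gamma$. So the mean of $I$ over the $\lambda_i$ is at most
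$$C(D^{-1/2}+\beta/w)=C\eta\log D+o(1).$$
Since $\log H=\frac18\log D$, the average of (15) is at most $C\eta+o(1)$. Together with (13) and (14), this proves (12).

Choose $\eta$ so that the right side of (12) is below $1/2$ for large $D$. Then some $\omega$ has $\mathbf P_\omega\{|M_\omega(\hat x_n)|\ge\varepsilon/2\}\ge1/2$. Finally, let $D$ be the least even integer satisfying (10). Then $N^{2p+d-1}\log N\asymp n$, so $\varepsilon\asymp\psi_n$. ∎

## 5 Design fixed in advance

A kernel estimate of $M$ may have many false zeros, located where its error is large. Bounding this error uniformly would lose a logarithm. Instead we choose a zero at random, with weights that change little when the data at one place are changed.

The form of the weights is the exponential mechanism of [20], and the use of such stability against selection bias is as in [21]. The matching of opposite zeros resembles the decoding of surface codes [22]. For passive observations under stability conditions, see [23].

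**Theorem 3.** *Let $d\ge2$ and $p>0$.*

*1) Under (2) there is a procedure, using $p$, whose design is fixed in advance and for which*
$$\sup_{M\in\mathcal M(p,L)}E|M(\hat x_n)|\le Cn^{-p/(2p+d)}.$$

*2) Under the Gaussian noise of Theorem 2, for every procedure with a design fixed in advance, this supremum is at least $cn^{-p/(2p+d)}$.*

*Proof.* 1) Let $1/h$ be an integer of order $n^{1/(2p+d)}$. For each node $v\in h\mathbf Z^d\cap\Theta$ put $Q_v=(v+[-h,h]^d)\cap\Theta$. Share the measurements equally among the nodes and form the independent estimates $\hat M_{Q_v}$. By (5), the errors $R_v=\sup_{Q_v}|\hat M_{Q_v}-M|$ satisfy $ER_v\le Ch^p$.

Let $\varphi_v$ be the piecewise multilinear partition of unity of the grid, and put $G=\sum_v\varphi_v\hat M_{Q_v}$. Let $P_\Theta$ be the projection on $\Theta$, and let $\kappa$ be an independent vector, uniform in the ball of radius $1/n$. Define
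$$\Phi(y)=G(P_\Theta y)+y-P_\Theta y-\kappa,\qquad y\in\mathbf R^d.$$

This map is continuous. It is a polynomial of bounded degree on each piece cut out by the grid hyperplanes that meet $\Theta$. The boundaries of the pieces have null images. By Sard's theorem, almost surely all zeros of $\Phi$ are therefore nonsingular and interior to the pieces. By Bézout's bound each piece contains at most $C$ zeros. Give each zero the sign of its Jacobian determinant. Since $\Phi(y)-y$ is bounded, the signs sum to $1$.

Let $\Phi(y)=0$ and $u=P_\Theta y$. For each $i$, either $G^{(i)}(u)=\kappa^{(i)}$, or $|u^{(i)}|=1$ and
$$u^{(i)}\big(G^{(i)}(u)-\kappa^{(i)}\big)\le0\le u^{(i)}M^{(i)}(u).$$
Consequently
$$|M(u)|\le|M(u)-G(u)+\kappa|\le\frac1n+\sum_{v:\,u\in Q_v}R_v.\tag{16}$$

Let $\mu$ be the sum of the signed unit atoms placed at these points $u$, one for each zero. For $x\in\Theta$ put
$$W(x)=\frac1h\sup\Big\{\int f\,d\mu-f(x):\ f\text{ is 1-Lipschitz}\Big\}.$$
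By Kantorovich duality, $hW(x)$ is the least total length of a matching of the positive atoms with the negative atoms and the point $x$. Choose $\hat x_n$ among the positive atoms $u$ with probabilities proportional to $e^{-W(u)}$.

In an optimal matching for a node $v$, this node is matched with some positive atom $u$. Removing that edge gives $W(v)\ge W(u)+|u-v|/h$. Therefore
$$\sum_ve^{-W(v)}\le\sum_ue^{-W(u)}\sum_ve^{-|u-v|/h}\le C\sum_ue^{-W(u)}.\tag{17}$$
Put $q_v=e^{-W(v)}/\sum_{v'}e^{-W(v')}$. Each $Q_v$ contains at most $C$ atoms, and $|W(u)-W(v)|\le C$ for $u\in Q_v$. So (16) and (17) give
$$E|M(\hat x_n)|\le\frac1n+C\sum_vE\{q_vR_v\}.\tag{18}$$

Fix $v$ and replace $\hat M_{Q_v}$ by an independent copy. Mark the new quantities by a prime. The measure $\mu-\mu'$ is supported in $Q_v$, has bounded variation and has total mass zero. Hence $\sup|W-W'|\le C$, and $q_v\le Cq_v'$. But $q'_v$ is independent of $R_v$ and has the law of $q_v$. Thus $E\{q_vR_v\}\le Ch^pEq_v$. Since $\sum_vq_v=1$, assertion 1 follows from (18).

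2) Put $h=n^{-1/(2p+d)}$. The interior of $\Theta$ contains at least $ch^{-d}$ disjoint balls of radius $h$. One of them, with centre $v$, receives at most $Cnh^d$ inputs on average. Let $\chi\ge0$ be smooth and supported in the unit ball, with $\chi(0)=1$. Put
$$M_\pm(x)=c_0h^p\frac{u_\pm}{\sqrt{1+|u_\pm|^2}},\qquad u_\pm=u\pm\chi(u)e_1,\quad u=\frac{x-v}h.$$
For small $c_0$ both functions belong to $\mathcal M(p,L)$. Since $|u_+|+|u_-|\ge2\max(|u|,\chi(u))\ge c$, we have $|M_+|+|M_-|\ge ch^p$ everywhere. The Kullback divergence between the two experiments is at most $Cnh^{2p+d}=C$. Le Cam's two-point bound gives the assertion. ∎

## 6 Adaptive algorithm with asymptotic normality

The rate $\psi_n$ describes the worst function of the class. Near a nonsingular root one can do better by estimating the derivative, as in [3], [7]. A single procedure has both properties.

Put $m=\lfloor n/\log^2n\rfloor$ and $b_n=n^{-1/2}\log^3n$.

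1. Run the procedure of Theorem 1 with $m$ measurements. Call the result $z_0$.
2. Use $m$ measurements on a cube $Q\subset\Theta$ of side $n^{-1/4}$ containing $z_0$. Put $J_n=\nabla\hat M_Q(z_0)$, or the identity matrix if this is singular.
3. Make $\lceil\log n\rceil$ steps $z_{i+1}=P_\Theta(z_i-J_n^{-1}\bar Y_i)$, where $\bar Y_i$ is the mean of $m$ measurements at $z_i$. Call the last point $z$.
4. Make $\lfloor n/2\rfloor$ measurements at $z$. If their mean exceeds $b_n$ in norm, run the procedure of Theorem 1 with the remaining measurements and return its result.
5. Otherwise make all remaining measurements at $z$. Let $\bar Y$ be the mean over steps 4 and 5. Return $P_\Theta(z-J_n^{-1}\bar Y)$ if $|J_n^{-1}\bar Y|\le b_n$, and $z$ if not.

**Theorem 4.** *Let $d\ge2$, $1<p\le\bar p$, and let (2) hold. Then this procedure satisfies (7).*

*Let, in addition, $M\in\mathcal M(p,L)$ be fixed, let all its roots be interior with nonsingular Jacobian, and let the errors be additive, independent and identically distributed with covariance $\Sigma$. Then $\sqrt n\,M(\hat x_n)$ is asymptotically normal with mean $0$ and covariance $\Sigma$. If the root $\theta$ is unique, $\sqrt n(\hat x_n-\theta)$ is asymptotically normal with mean $0$ and covariance*
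$$\nabla M(\theta)^{-1}\,\Sigma\,\big(\nabla M(\theta)^{-1}\big)^{\mathsf T}.\tag{19}$$

*Proof.* Steps 1–3 use $o(n)$ measurements, so a return in step 4 contributes at most $C\psi_n$ to the risk. If step 5 is reached, then $|M(z)|$ is at most $b_n$ plus the error of the mean in step 4. Also $|\hat x_n-z|\le b_n$, and $M$ is Lipschitz. This case contributes $O(b_n)=o(\psi_n)$, which proves (7).

Now let the constants depend also on $M$. The roots are finite in number, and the distance from $x$ to the nearest root is at most $C|M(x)|$. By Theorem 1, (6) and Chebyshev's inequality, with probability tending to one:

- $|z_0-\theta|\le n^{-c}$ for some root $\theta$;
- $\|J_n-\nabla M(\theta)\|\le n^{-c}$;
- all means in steps 3–5 have errors at most $n^{-1/2}\log^2n$.

The Jacobian is Hölder continuous. On this event, induction gives
$$|z_{i+1}-\theta|\le n^{-c'}|z_i-\theta|+Cn^{-1/2}\log^2n$$
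for some $c'>0$. Hence $|z-\theta|\le Cn^{-1/2}\log^2n$. Both tests are passed, and the final projection is inactive. Therefore
$$M(\hat x_n)=M(z)-\bar Y+O(n^{-c'}b_n).$$
The difference $\bar Y-M(z)$ is the mean of $n-o(n)$ independent errors. The central limit theorem gives the first limit, and linearization at $\theta$ gives (19). ∎

Note that (19) contains no kernel factor and requires no stability of $\nabla M(\theta)$. Note also that for the functions of Lemma 2, with $D$ large, the map $x-M_\omega(x)$ sends $\Theta$ into itself. Conversely, $x-f(x)$ satisfies (1) for every map $f$ of $\Theta$ into itself. Thus $\psi_n$ is also the optimal sequential rate, in terms of $|x-f(x)|$, for finding a Brouwer fixed point of a map of smoothness $p$ from noisy values. The exact constants in (3), and their dependence on $d$, are not determined here.
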